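\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\underline{a}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\app}[1]{\refstepcounter{section}\section*{\centering Appendix \thesection}\noindent\textbf{#1}\par\smallskip}

\title{\bf\Large Markov Switching Asymmetric GARCH Model:\\ Exact Conditions for Stationarity and Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov switching smooth transition GARCH model is known to have a bounded second moment under a sufficient spectral condition. We replace that condition by exact criteria, valid for all admissible parameters. A strictly stationary solution exists if and only if the top Lyapunov exponent of a limiting threshold recursion is negative. It is then unique in law and the returns are geometrically $\beta$-mixing. A moment of any real order is finite if and only if the corresponding moment exponent is below one, and the variance has a closed form. The critical cases are included, and no criterion depends on the slopes of the transitions. We also show that the stationary solution need not be a function of the past innovations. A model previously fitted to the S\&P 500 index is shown to have a finite third moment and an infinite fourth moment.
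\end{abstract}

\section{Introduction}

The stability of linear GARCH models is well understood. Nelson \cite{nelson} and Bougerol and Picard \cite{bp1} showed that strict stationarity is equivalent to the negativity of a Lyapunov exponent. For the Markov switching model of Haas et al.\ \cite{haas}, second order stationarity was characterized by Abramson and Cohen \cite{ac}, and strict stationarity and moments were studied by Liu \cite{liu1}. Liu \cite{liu2} also treated a threshold version. All these models are affine recursions with nonnegative coefficients.

Smooth transition models, introduced by Gonz\'alez-Rivera \cite{gr} and Lubrano \cite{lubrano}, are not affine. For nonlinear models with one regime, sufficient stability conditions were given by Straumann and Mikosch \cite{sm}, Meitz and Saikkonen \cite{ms} and Medeiros and Veiga \cite{mv}. Cline and Pu \cite{cp} and Cline \cite{cline} obtained sharp drift conditions from the behavior of the recursion at infinity, an approach suited to a nonzero exponent. Recently Frederiksen and Vilandt \cite{fv} proved that the conditions of the GJR model remain sufficient when its threshold is shifted. The critical case has been studied, with independent coefficients, for asymptotically linear recursions in dimension one \cite{bb} and for affine recursions with nonnegative matrices \cite{bpp}.

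Alemohammad, Rezakhah and Alizadeh \cite{ara} combined Markov switching with logistic transitions in the MS-STGARCH model. Their main theorem bounds the limiting second moment when a certain matrix has spectral radius below one. They left open the third and fourth moments and necessary and sufficient conditions for stationarity and ergodicity.

In this paper we answer these questions. The main difficulty is necessity in the critical cases. The volatility vector differs from a linear recursion by a bounded remainder, but the remainder depends on the state and can be negative. So the series of nonnegative terms used in \cite{bp1} is not available. Moreover, a bounded remainder can stabilize a critical recursion, as $x_{t+1}=\max(x_t-1,1)$ shows. We prove that this does not happen here, by a martingale argument in reversed time and a renewal inequality. Neither argument needs the random matrices to be irreducible or positive. For sufficiency we couple the observations, as in Doukhan and Neumann \cite{dn} and Doukhan et al.\ \cite{dnt}, and use the weak Harris argument of Hairer et al.\ \cite{hms}.

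The stationary solution of a linear GARCH model is a function of the past innovations. We show that this can fail for the logistic model, even with one regime and normal innovations. Hence the exact stationarity region cannot be obtained by contraction of the random maps. Doukhan and Truquet \cite{dt} constructed ergodic autoregressions without such a representation, and we use their synchronization criterion.

Section 2 describes the model. Section 3 states the results. Section 4 applies them to the estimates of \cite{ara}, and Section 5 concludes. The proofs are in the appendices.

\section{Markov switching asymmetric GARCH model}

With $w(x)=1/(1+e^{-x})$, the MS-STGARCH model is
\begin{equation}\label{model}
y_t=\eps_t\sqrt{H_{Z_t,t}},\qquad H_{j,t+1}=a_{0j}+g_j(y_t)+b_jH_{j,t},\qquad j=1,\dots,K,
\end{equation}
where
\begin{equation}\label{logistic}
g_j(y)=y^2d_j(y),\qquad d_j(y)=a_{1j}\bigl(1-w(\gamma_jy)\bigr)+a_{2j}w(\gamma_jy).
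\end{equation}
The only restrictions on the parameters are $a_{0j},\gamma_j>0$ and $a_{1j},a_{2j},b_j\ge0$.

The regime $\{Z_t\}$ is a stationary, irreducible and aperiodic Markov chain on $\{1,\dots,K\}$, with transition matrix $P=(p_{ij})$ and stationary law $\pi$. Put $p^*_{ki}=\PP(Z_{t-1}=i\mid Z_t=k)$. The innovations $\{\eps_t\}$ are iid and independent of $\{Z_t\}$. They have unit variance and a density $\varphi$ that is even, positive and nonincreasing on $[0,\infty)$. This covers the normal law used in \cite{ara} and the standardized Student laws.

We write $H_t,a_0,a_1,a_2,g(y)$ for the corresponding column vectors, $e_j$ for the unit vectors and $\one=\sum_je_j$. Let
\[
\bar a=\tfrac12(a_1+a_2),\quad D=\mathrm{diag}(b_j),\quad b_*=\max_jb_j,\quad \ua=\min_ja_{0j},\quad \pi_*=\min_j\pi_j .
\]
Inequalities are entrywise. The norms $|x|$ and $\|A\|$ are sums of absolute values of entries, and $\rho(A)$ is the spectral radius. The constant $c$ may change from line to line. After one step $H_t$ lies in $\mathcal X=\{x:x\ge a_0\}$, so starting values are taken in $\mathcal X$.

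A \emph{stationary solution} is a strictly stationary process $(H_t,Z_t,\eps_t)_{t\in\mathbb Z}$ with $H_t\in\mathcal X$ that satisfies (\ref{model}) and is nonanticipative. The latter means that, given $\mathcal F_t=\sigma(H_u,Z_u,\eps_{u-1}:u\le t)$, the variables $\eps_t$ and $Z_{t+1}$ are independent with laws $\varphi$ and $p_{Z_t,\cdot}$. Stationary solutions thus correspond to invariant laws of the Markov chain $W_t=(H_t,Z_t)$.

\section{Statistical properties of the model}

We first introduce the linear recursion that governs large volatilities. The criteria are then stated in terms of its growth rates.

\subsection{The limiting threshold recursion}

Let $a(y)=a_1$ for $y<0$ and $a(y)=a_2$ for $y\ge0$. The $j$th entry of $g(y)-y^2a(y)$ is at most $2\bar a_jy^2e^{-\gamma_j|y|}$ in absolute value. So for some constant $c_0$,
\begin{equation}\label{remainder}
y^2a(y)-c_0\bar a\le g(y)\le y^2a(y)+c_0\one .
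\end{equation}
Define
\[
A(i,\eps)=D+\eps^2a(\eps)e_i',\qquad A_t=A(Z_t,\eps_t),\qquad \Phi_{m,n}=A_{n-1}\cdots A_m,\qquad \Phi_{n,n}=I.
\]
Then (\ref{model}) and (\ref{remainder}) give
\begin{gather}
A_tH_t-c_0\bar a\le H_{t+1}\le A_tH_t+a_0+c_0\one,\label{sandwich}\\
H_{t+1}\ge\ua\,\eps_t^2a(\eps_t)-c_0\bar a.\label{shock}
\end{gather}
By Kingman's theorem \cite{kingman}, the top Lyapunov exponent
\[
\lambda=\lim_n\frac1n\log\|\Phi_{0,n}\|=\lim_n\frac1n\log\|\Phi_{-n,0}\|\in[-\infty,\infty)
\]
exists almost surely and is constant. For $s>0$ with $\E|\eps_0|^{2s}<\infty$, let
\[
\kappa(s)=\lim_n\bigl(\E\|\Phi_{0,n}\|^s\bigr)^{1/n}.
\]
For an integer $m\ge1$ with $\E\eps_0^{2m}<\infty$, let $C_m$ be the block matrix whose $(k,i)$ block is $p^*_{ki}\,\E[A(i,\eps_0)^{\otimes m}]$. In particular, $C_1$ has blocks $p^*_{ki}(D+\bar ae_i')$. None of these quantities involves $a_0$ or the slopes $\gamma_j$.

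\begin{lemma}\label{lin}
The limit $\kappa(s)$ exists, and the following hold.
\begin{enumerate}
\item[(i)] $\E\|\Phi_{0,n}\|^s\ge\pi_*\kappa(s)^n$ for all $n$, and $b_*\le e^\lambda\le\kappa(s)^{1/s}$.
\item[(ii)] If $\lambda<0$, then $\kappa(s)<1$ for all small $s>0$.
\item[(iii)] $\kappa(m)=\rho(C_m)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{appA}.

\subsection{Stationarity and ergodicity}

\begin{theorem}\label{stat}
The model has a stationary solution if and only if $\lambda<0$. More precisely:
\begin{enumerate}
\item[(a)] If $\lambda<0$, the stationary solution is unique in law and ergodic, and $(y_t,Z_t)$ is geometrically $\beta$-mixing. There are $s>0$, $r<1$ and $c$ such that, from any start $(H_0,Z_0)=(x,z)$, the law of $(y_t,Z_t)_{t\ge n}$ is within $c(1+|x|^s)r^n$ of the stationary law in total variation.
\item[(b)] If $\lambda\ge0$, then from any starting value $|H_t|\to\infty$ in probability, and the laws of $y_t$ are not tight. Almost surely (\ref{model}) has no $\mathcal X$-valued solution indexed by $\mathbb Z$, stationary or not.
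\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendices \ref{appB} and \ref{appC}.

\subsection{Stability of the moments}

Let $\Pi=(\pi_1e_1',\dots,\pi_Ke_K')'$, and let $\dot a_0$ consist of $K$ stacked copies of $a_0$.

\begin{theorem}\label{mom}
Let $s>0$ and $\E|\eps_0|^{2s}<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(s)<1$.
\item[(ii)] $\sup_{t\ge0}\E|y_t|^{2s}<\infty$ for some, or equivalently every, nonrandom $H_0$.
\item[(iii)] There is a stationary solution with $\E|y_0|^{2s}<\infty$.
\end{enumerate}
For an integer $s=m$ the condition is $\rho(C_m)<1$. If $\rho(C_1)<1$, then for every nonrandom $H_0$,
\begin{equation}\label{variance}
\lim_{t\to\infty}\E y_t^2=\Pi'(I-C_1)^{-1}\dot a_0,
\end{equation}
and this is the stationary variance.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{appD}.

\begin{remark}\label{compare}
Theorem 3.1 of \cite{ara} assumes $\rho(C)<1$. Here $C$ is obtained from $C_1$ by replacing $\bar a_j$ with
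\[
a_{1j}+(\delta+\tfrac12)|a_{2j}-a_{1j}|\ge\bar a_j,\qquad\delta>0.
\]
It bounds the left side of (\ref{variance}) by $\Pi'(I-C)^{-1}\dot\Omega$, for a vector $\dot\Omega\ge\dot a_0$. Since $C\ge C_1$, that theorem follows from the case $s=1$ above. Theorem \ref{mom} also shows that the third absolute moment is finite exactly when $\kappa(3/2)<1$. The fourth moment is finite exactly when $\rho(C_2)<1$. In both statements the innovations must have the same moment.
\end{remark}

\begin{remark}
Apart from (\ref{variance}), the proofs of Theorems \ref{stat} and \ref{mom} use only that $g$ is continuous, nonnegative and satisfies (\ref{remainder}). They therefore also cover logistic transitions with location parameters.
\end{remark}

\subsection{Dependence on the past innovations}

Call a stationary solution \emph{causal} if $H_t$ is almost surely a measurable function of $(Z_u,\eps_u)_{u<t}$.

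\begin{theorem}\label{causal}
\begin{enumerate}
\item[(a)] If $\lambda<0$ and $\max(a_{1j},a_{2j})\le41\min(a_{1j},a_{2j})$ for every $j$, then the stationary solution is causal.
\item[(b)] Let $K=1$ and let $\eps_t$ be standard normal. Take $b_1=0$, $\gamma_1=1$, $a_{11}=M^2$ and $a_{21}=M^2e^{-M^2}$. If $M$ is large enough and then $a_{01}$ is small enough, we have $\lambda<0$, but the stationary solution is not causal.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{appE}.

\section{The model fitted to the S\&P 500 index}

The posterior means reported in \cite{ara} for two regimes and normal innovations are as follows.
\begin{center}
\begin{tabular}{cccccc}
\hline
$j$&$a_{0j}$&$a_{1j}$&$a_{2j}$&$b_j$&$p_{jj}$\\
\hline
1&0.194&0.276&0.085&0.289&0.986\\
2&0.717&0.677&0.365&0.264&0.985\\
\hline
\end{tabular}
\end{center}
The matrix $C$ of Remark \ref{compare} has a diagonal entry above $0.985\,(0.833+0.264)>1.08$. So the earlier condition fails at these estimates.

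Let $Y=A(2,\eps_0)_{22}$, so that $\E Y=0.785$ and $1.232<\E Y^2<1.233$. Let $N$ be the largest row sum of $A_0$. It depends only on $\eps_0$, so $\kappa(s)\le\E N^s$. We have $N=Y$ unless $|\eps_0|<0.3$. This event has probability below $1/4$, and on it $Y<0.325$ and $N\le Y+0.025$. Hence $\E N<0.80$ and $\E N^2<1.24$, and
\[
\kappa(3/2)\le(\E N\,\E N^2)^{1/2}<1 .
\]
On the other hand, $p_{22}\E Y^2>1.21$ is a diagonal entry of $C_2$, so $\rho(C_2)>1$.

The fitted model is therefore stationary, causal and geometrically $\beta$-mixing. Its third absolute moment is finite and its fourth moment is infinite. Formula (\ref{variance}) gives a variance of about $1.74$, against a reported sample variance of $1.287^2\approx1.66$.

\section{Conclusion}

The MS-STGARCH model is stationary, and has a given moment, exactly when the limiting threshold recursion has the required growth rate. This includes the boundaries of the parameter regions. The shape of the transition does matter for causality, and we have not found the exact causal region. We have also not treated unbounded remainders in (\ref{remainder}), such as the one in \cite{fv}.

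\appendix

\app{Proof of Lemma \ref{lin}, and auxiliary inequalities.}\label{appA}

Write $\E_z$ for expectation given $Z_0=z$, and let $\bar q_n=\max_z\E_z\|\Phi_{0,n}\|^s$. By the Markov property $\bar q_n$ is submultiplicative. Also $\pi_*\bar q_n\le\E\|\Phi_{0,n}\|^s\le\bar q_n$. So $\kappa(s)$ exists and equals $\inf_n\bar q_n^{1/n}$. The rest of (i) follows from $\Phi_{0,n}\ge D^n$ and Fatou's lemma.

For (ii), note that $n^{-1}\log\|\Phi_{0,n}\|$ is bounded above by the uniformly integrable averages $n^{-1}\sum_{t<n}\log(c+c\eps_t^2)$. By Fatou's lemma there is an $n$ with $\E_z\log\|\Phi_{0,n}\|<0$ for all $z$. Since $(x^s-1)/s$ decreases to $\log x$ as $s\downarrow0$, we get $\bar q_n<1$ for small $s$.

For (iii), the $(k,i)$ block of $C_m^n$ is $\E[\Phi_{-n,0}^{\otimes m}1_{\{Z_{-n}=i\}}\mid Z_0=k]$, and $\|\Phi^{\otimes m}\|=\|\Phi\|^m$. So $\pi_*\|C_m^n\|\le\E\|\Phi_{-n,0}\|^m\le\|C_m^n\|$, and Gelfand's formula applies. \qed

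\medskip
We record four inequalities. Iterating (\ref{sandwich}) gives
\begin{equation}\label{upper}
|H_n|\le\|\Phi_{0,n}\|\,|H_0|+|a_0+c_0\one|\sum_{k=1}^n\|\Phi_{k,n}\| .
\end{equation}
Next let $J=\{j:\bar a_j>0\}$ and $u_{m,n}=|\Phi_{m,n}\bar a|$. The space $\R^J$ of vectors supported on $J$ is invariant under every $A_t$. Its nonnegative elements satisfy $x\le c_1|x|\bar a$ for a constant $c_1$. Hence
\begin{equation}\label{submult}
u_{m,n}\le c_1u_{m,k}u_{k,n},\qquad m\le k\le n.
\end{equation}
The telescoping identity $\Phi_{m,n}=D^{n-m}+\sum_{t=m}^{n-1}\Phi_{t+1,n}(A_t-D)D^{t-m}$ and the bound $a(\eps)\le2\bar a$ give
\begin{equation}\label{telescope}
\|\Phi_{m,n}\|\le Kb_*^{n-m}+2\sum_{t=m}^{n-1}b_*^{t-m}\eps_t^2u_{t+1,n}.
\end{equation}
Finally, choose $\ell$ such that $P^\ell$ has positive entries. Then
\begin{equation}\label{tails}
\PP(|H_t|>cx)\le c\,\PP(y_{t-1}^2>x)+c\,\PP(y_{t+\ell}^2>x),\qquad x\ge1,\ t\ge1 .
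\end{equation}
Indeed, if $b_j=0$ then $H_{j,t}\le c(1+y_{t-1}^2)$. If $b_j>0$ then $y_{t+\ell}^2\ge b_j^\ell H_{j,t}$ on $\{Z_{t+\ell}=j,\ \eps_{t+\ell}^2\ge1\}$. The conditional probability of this event given $\mathcal F_t$ is bounded below.

\app{Proof of Theorem \ref{stat}(a).}\label{appB}

By Lemma \ref{lin}, $b_*<1$ and $\kappa(s)<1$ for some $s\le1$. Let $\mathcal Q$ be the transition kernel of $W_t$, and let $V(x,z)=|x|^s$. By (\ref{upper}) there are $\vartheta<1$ and $L>0$ with
\begin{equation}\label{drift}
\mathcal Q^nV\le c\vartheta^nV+L,\qquad n\ge0.
\end{equation}
The kernel is Feller. So the Krylov--Bogolyubov argument gives an invariant law $\mu$ with $\int V\,d\mu\le L$.

\paragraph{The coupling.} Run two copies $W_t,W_t'$ as follows. The regimes move independently until they meet, and together afterwards. At each step $(y_t,y_t')$ is drawn from the maximal coupling of the two conditional laws, independently of the regime moves. When $y_t=y_t'$ we have $H_{t+1}-H_{t+1}'=D(H_t-H_t')$.

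Let $h\le h'$. Since $\varphi$ is unimodal, the density of $\eps_0\sqrt{h'}$ is at least $\sqrt{h/h'}$ times that of $\eps_0\sqrt h$. So when $Z_t=Z_t'$,
\begin{equation}\label{tv}
\PP(y_t\ne y_t'\mid W_t,W_t')\le|H_t-H_t'|/\ua .
\end{equation}
Put $\delta=\ua(1-b_*)/2$. Define a metric $\Delta$ to be $1$ if the regimes differ and $\min(1,|x-x'|/\delta)$ otherwise. Let $\Delta_t=\Delta(W_t,W_t')$. If $\Delta_0<1$, then (\ref{tv}) gives $\E\Delta_1\le\frac12(1+b_*)\Delta_0$. In particular $\Delta_t$ is a supermartingale.

Let $R=(8L)^{1/s}$. Choose $m$ such that $c\vartheta^m\le1/2$, $2Rb_*^m\le\delta/2$ and $P^m$ has positive entries. Write $U_t=V(W_t)+V(W_t')$, and suppose that $U_0\le8L$. As long as $y_t=y_t'\in[-1,1]$, both volatility vectors stay in a fixed compact set. The two conditional densities then have a common positive lower bound on $[-1,1]$. Hence, with probability at least some $p>0$, we have $y_t=y_t'$ for all $t<m$ and $Z_m=Z_m'$. On this event $\Delta_m\le1/2$. It follows that there is $\theta<1$ with
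\[
\E\Delta_m\le\theta\Delta_0\quad\text{whenever }\Delta_0<1\text{ or }U_0\le8L .
\]

\paragraph{Contraction.} Following \cite{hms}, set $\tilde\Delta_t=[\Delta_t(1+\beta U_t)]^{1/2}$, where $\beta>0$ satisfies $\theta(1+2\beta L)<1$. By the Cauchy--Schwarz inequality and (\ref{drift}),
\[
(\E\tilde\Delta_m)^2\le\E\Delta_m\,(1+2\beta L+\beta U_0/2).
\]
If $\Delta_0<1$ or $U_0\le8L$, this is at most $\theta(1+2\beta L)\tilde\Delta_0^2$. Otherwise it is at most
\[
1+\tfrac34\beta U_0\le\frac{1+6\beta L}{1+8\beta L}\,\tilde\Delta_0^2 .
\]
By iteration and the supermartingale property, $\E\Delta_n\le cr^n(1+U_0)$ for some $r<1$. By dominated convergence, any two invariant laws agree on bounded $\Delta$-Lipschitz functions. So $\mu$ is unique.

\paragraph{Mixing.} Suppose $\Delta_n<1$. By (\ref{tv}), the conditional probability that $(y_t,Z_t)\ne(y_t',Z_t')$ for some $t\ge n$ is at most
\[
\sum_{k\ge0}b_*^k|H_n-H_n'|/\ua=\Delta_n/2 .
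\]
The unconditional probability is thus at most $\E\Delta_n$. Taking $W_0'\sim\mu$ gives the total variation bound. Integrating that bound over $(x,z)\sim\mu$ and using the Markov property gives geometric $\beta$-mixing. Finally, $H_t=\sum_{k\ge0}D^k(a_0+g(y_{t-1-k}))$ for the stationary solution. So the whole solution is a function of the ergodic process $(y_t,Z_t)$. \qed

\app{Proof of Theorem \ref{stat}(b).}\label{appC}

We use two known results. The first is L\'evy's conditional Borel--Cantelli lemma: if $B_n\in\G_{n+1}$ for a filtration $(\G_n)$, then $B_n$ occurs infinitely often almost surely on $\{\sum_n\PP(B_n\mid\G_n)=\infty\}$. The second is Lemma 3.4 of Bougerol and Picard \cite{bp2}: if $M_1,M_2,\dots$ are iid matrices with $\E\log^+\|M_1\|<\infty$ and $\|M_1\cdots M_l\|\to0$ almost surely, then $\lim_l l^{-1}\log\|M_1\cdots M_l\|<0$.

For a given path of $(Z_t,\eps_t)$, let $m_n$ be the infimum of $|H_0|$ over all starting values $H_{-n}\in\mathcal X$. It is measurable by continuity, and it increases to a limit $m_\infty$. By (\ref{sandwich}), if $m_\infty$ is finite for a path, it is finite for the path shifted by one step. By ergodicity, $\PP(m_\infty<\infty)$ is therefore $0$ or $1$. We claim that
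\begin{equation}\label{claim}
m_\infty<\infty\ \text{ almost surely}\quad\Longrightarrow\quad\lambda<0 .
\end{equation}
This suffices. If $\lambda\ge0$, it gives $m_n\to\infty$ almost surely, which excludes any solution indexed by $\mathbb Z$. For any start at time $0$, $|H_t|$ is at least a variable distributed as $m_t$, so $|H_t|\to\infty$ in probability. By (\ref{tails}), $y_t$ is not tight.

Assume from now on that $m_\infty<\infty$. Since $m_n\ge\ua(1+b_*+\dots+b_*^{n-1})$, we have $b_*<1$. Put $\varrho=\rho(C_1)$. If $\varrho<1$, then $\lambda<0$ by Lemma \ref{lin}. So let $\varrho\ge1$.

\paragraph{Step 1: a martingale in reversed time.} By the Perron--Frobenius theorem there are nonnegative vectors $f_1,\dots,f_K\in\R^K$, not all zero, with
\begin{equation}\label{eigen}
\varrho f_k=\sum_ip^*_{ki}\bigl(Df_i+f_i(i)\,\bar a\bigr),
\end{equation}
where $f_i(j)$ is the $j$th entry of $f_i$. If $j\notin J$, then $\varrho\max_kf_k(j)\le b_*\max_kf_k(j)$, so $f_k(j)=0$ for all $k$. We may thus normalize so that $f_k\le\bar a$. If every $f_i(i)$ were zero, the same inequality would hold for all $j$. So there is an $i_0$ with $f_{i_0}(i_0)>0$. Fix $k_0$ with $p^*_{k_0i_0}>0$. By (\ref{eigen}), almost surely
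\begin{equation}\label{support}
A_tf_{Z_t}\le c_2(1+\eps_t^2)f_{Z_{t+1}}
\end{equation}
for a constant $c_2$.

Let $\G_n=\sigma(Z_0,\dots,Z_{-n},\eps_{-1},\dots,\eps_{-n})$, and define
\[
v_n=\one'\Phi_{-n,0},\qquad \xi_n=v_nf_{Z_{-n}},\qquad S_n=1+\sum_{k<n}\xi_k,\qquad X_n=\xi_n/S_n .
\]
Since $\E[\eps_0^2a(\eps_0)]=\bar a$, equation (\ref{eigen}) gives $\E[\xi_{n+1}\mid\G_n]=\varrho\xi_n$. Also $S_{n+1}=S_n(1+X_n)$. Hence
\begin{equation}\label{ratio}
\E[X_{n+1}\mid\G_n]=\frac{\varrho X_n}{1+X_n},\qquad X_{n+1}\le c_2(1+\eps_{-n-1}^2)X_n .
\end{equation}

\paragraph{Step 2: $X_n\to0$ almost surely.} Let $I_k$ be the coordinate projection onto the support of $f_k$, and choose $c_3$ with $c_0I_k\bar a\le c_3f_k$ for all $k$. Take any solution started at time $-n-1$, and put $\tilde H_t=I_{Z_t}H_t$. By (\ref{support}), $A_t\tilde H_t$ is supported in the support of $f_{Z_{t+1}}$. So (\ref{sandwich}) gives
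\[
\tilde H_{t+1}\ge A_t\tilde H_t-c_3f_{Z_{t+1}} .
\]
Iterating, we get $|H_0|\ge v_n\tilde H_{-n}-c_3S_n$. For an integer $N>c_3/\ua$, let
\[
B_n=\{\eps_{-n-1}^2\ge N,\ \ v_nI_{Z_{-n}}a(\eps_{-n-1})\ge\xi_n\}.
\]
The average of $v_nI_{Z_{-n}}a_1$ and $v_nI_{Z_{-n}}a_2$ is at least $\xi_n$. By symmetry, $\PP(B_n\mid\G_n)\ge p_N$, where $p_N=\frac12\PP(\eps_0^2\ge N)>0$. On $B_n$, (\ref{shock}) gives $v_n\tilde H_{-n}\ge(\ua N-c_3)\xi_n$. Taking the infimum over starting values and using $S_n\ge1$, we obtain
\[
(\ua N-c_3)X_n\le m_\infty+c_3\quad\text{on }B_n .
\]
Fix $\eta>0$ and apply L\'evy's lemma to $B_n\cap\{X_n>\eta\}$. Almost surely on $\{X_n>\eta\text{ infinitely often}\}$, we have $(\ua N-c_3)\eta\le m_\infty+c_3$ for every $N$. As $m_\infty<\infty$, this event is null.

\paragraph{Step 3: $\sup_n\xi_n<\infty$ almost surely.} If $\varrho=1$, this holds because $\xi_n$ is a nonnegative martingale. Let $\varrho>1$ and $\eta=\sqrt\varrho-1$. Choose $R\ge\eta$ with $\E\bigl(c_2(1+\eps_0^2)-R/\eta\bigr)^+\le\eta/2$. On $\{X_n\le\eta\}$, (\ref{ratio}) gives
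\[
\E[X_{n+1}\mid\G_n]\ge(1+\eta)X_n,\qquad \E[(X_{n+1}-R)^+\mid\G_n]\le\eta X_n/2 .
\]
So on that event
\[
\E[X_{n+1}\wedge R\mid\G_n]\ge X_n\wedge R+\eta X_n/2 .
\]
Summing up to $\tau_m=\inf\{n\ge m:X_n>\eta\}$ yields $\E\sum_{m\le n<\tau_m}X_n\le2R/\eta$. By Step 2, almost surely $\tau_m=\infty$ for some $m$. Hence $\sum_nX_n<\infty$, and $1+\sum_n\xi_n=\prod_n(1+X_n)<\infty$.

\paragraph{Step 4: the products tend to zero.} Recall that $u_{-n,0}=v_n\bar a$. On $\{Z_{-n}=k_0\}$, the event
\[
\{Z_{-n-1}=i_0,\ \ \eps_{-n-1}^2\ge N,\ \ v_na(\eps_{-n-1})\ge v_n\bar a\}
\]
has conditional probability at least $p^*_{k_0i_0}p_N$ given $\G_n$. On it, $\xi_{n+1}\ge Nf_{i_0}(i_0)u_{-n,0}$. Since $N$ is arbitrary, L\'evy's lemma and Step 3 show that almost surely $u_{-n,0}\to0$ along the times $n$ with $Z_{-n}=k_0$.

Condition on $Z_0=k_0$, and call these times $0=T_0<T_1<\cdots$. The restrictions $M_l$ of $\Phi_{-T_l,-T_{l-1}}$ to $\R^J$ are iid. We have $\E\log^+\|M_1\|<\infty$, because $\E T_1<\infty$ and $T_1$ is independent of the innovations. The norm $\|M_1\cdots M_l\|$ is bounded above and below by constant multiples of $u_{-T_l,0}$, so it tends to zero. By the lemma of Bougerol and Picard, $\lim_ll^{-1}\log u_{-T_l,0}<0$.

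By (\ref{submult}) and Kingman's theorem, $n^{-1}\log u_{-n,0}$ converges almost surely to a constant. As $T_l/l\to1/\pi_{k_0}$, this constant is negative. Almost surely $\eps_{-n}^2=O(n)$, and $b_*<1$. So (\ref{telescope}) shows that $\|\Phi_{-n,0}\|$ decays exponentially. This proves (\ref{claim}). \qed

\app{Proof of Theorem \ref{mom}.}\label{appD}

If (i) holds, then (\ref{upper}) gives $\sup_t\E|H_t|^s<\infty$ for every nonrandom $H_0$. Here we use subadditivity if $s\le1$ and Minkowski's inequality otherwise. This gives (ii). If (ii) holds for some $H_0$, then $y_t$ is tight. By Theorem \ref{stat}, $\lambda<0$ and $y_t$ converges in law to the stationary return. Fatou's lemma gives (iii).

Assume (iii). Then $\lambda<0$ by Theorem \ref{stat}, and $\E|H_0|^s<\infty$ by (\ref{tails}). We show that $q_n=\E u_{0,n}^s$ tends to zero. By Lemma \ref{lin} there are $r\in(0,s)$ and $\vartheta<1$ with $\E u_{0,k}^r\le c\vartheta^k$. Choose $\theta<1$ with $\theta^{s-r}>\vartheta$. For a large constant $R$, let
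\[
G_n=\{u_{k,n}\le R\theta^ku_{0,n}\ \text{ for all }1\le k\le n\}.
\]

\paragraph{The complement of $G_n$.} If $u_{k,n}>R\theta^ku_{0,n}$, then by (\ref{submult})
\[
u_{0,n}^s\le(c_1u_{0,k}u_{k,n})^r\Bigl(\frac{u_{k,n}}{R\theta^k}\Bigr)^{s-r}=c_1^r(R\theta^k)^{r-s}u_{0,k}^ru_{k,n}^s .
\]
The variables $u_{0,k}$ and $u_{k,n}$ are independent given $Z_k$, and $\E[u_{k,n}^s\mid Z_k]\le q_{n-k}/\pi_*$. Therefore
\begin{equation}\label{renewal}
q_n\le\E[u_{0,n}^s;G_n]+\sum_{k=1}^n\eta_kq_{n-k},\qquad \eta_k=cR^{r-s}(\vartheta\theta^{r-s})^k .
\end{equation}
Fix $R$ so that $\sum_k\eta_k\le1/2$.

\paragraph{The event $G_n$.} Choose $N$ with $\ua N\ge1+c_0+c_0R/(1-\theta)$, and let
\[
B_n=\{\eps_{-1}^2\ge N,\ \ |\Phi_{0,n}a(\eps_{-1})|\ge u_{0,n}\}.
\]
Given $(Z_t,\eps_t)_{t\ge0}$, this event has probability at least $p_N=\frac12\PP(\eps_0^2\ge N)$, by symmetry. On $G_n\cap B_n$, (\ref{sandwich}) and (\ref{shock}) give
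\[
|H_n|\ge|\Phi_{0,n}H_0|-c_0\sum_{k=1}^nu_{k,n}\ge\Bigl(\ua N-c_0-\frac{c_0R}{1-\theta}\Bigr)u_{0,n}\ge u_{0,n}.
\]
Hence $p_N\E[u_{0,n}^s;G_n]\le\E\min(u_{0,n},|H_n|)^s$. The right side tends to zero, because $u_{0,n}\to0$ almost surely and the variables $|H_n|^s$ are identically distributed and integrable.

Now (\ref{renewal}) shows, by induction, that $q_n$ is bounded. It then gives $\limsup q_n\le\frac12\limsup q_n$, so $q_n\to0$. In (\ref{telescope}), $b_*<1$ and $\eps_t$ is independent of $u_{t+1,n}$. By subadditivity or Minkowski's inequality, $\E\|\Phi_{0,n}\|^s\to0$. Lemma \ref{lin}(i) now gives $\kappa(s)<1$.

\paragraph{The variance.} Since $w(x)+w(-x)=1$, we have $g(y)+g(-y)=2y^2\bar a$. So $\E[g(y_t)\mid\mathcal F_t]=\bar aH_{Z_t,t}$, and the recursion of Abramson and Cohen \cite{ac} holds with equality. Namely, let $\mathbf h_t$ stack the vectors $\E[H_t\mid Z_t=k]$. Given $Z_t$, the regime $Z_{t+1}$ is independent of $(H_t,\eps_t)$. Thus
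\[
\mathbf h_{t+1}=\dot a_0+C_1\mathbf h_t,\qquad \E y_t^2=\Pi'\mathbf h_t .
\]
If $\rho(C_1)<1$, then $\mathbf h_t\to(I-C_1)^{-1}\dot a_0$. This applies also to the stationary solution, which is integrable. \qed

\app{Proof of Theorem \ref{causal}.}\label{appE}

\paragraph{Part (a).} The derivative of $h\mapsto g_j(\eps\sqrt h)$ is $\eps^2k_j(\eps\sqrt h)$, where
\[
k_j(y)=\frac{g_j'(y)}{2y}=a_{2j}+(a_{1j}-a_{2j})(1-w(x))\bigl(1-\tfrac12xw(x)\bigr),\qquad x=\gamma_jy .
\]
By the symmetry $y\mapsto-y$ we may assume $a_{1j}\ge a_{2j}$. The product of the last two factors is nonnegative for $x\le2$. For $x>2$ it is at least $-e^{-x}(x/2-1)\ge-e^{-3}/2$. Since $2e^3>40$, we get $k_j\ge0$.

Thus $H_{t+1}$ is a nondecreasing function of $H_t$. The value at time $t$ of the solution started from $a_0$ at time $t-n$ therefore increases with $n$. It is bounded, by (\ref{upper}) and $\lambda<0$. The limit is a causal stationary solution. By uniqueness in law, every stationary solution is the same function of its past.

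\paragraph{Part (b).} We drop the regime index and put $L=M^2$. For large $M$,
\[
\lambda=\E\log\eps_0^2+2\log M-L/2<0 .
\]
For $a_0\in(0,1]$, let $\mu$ be the stationary law of $H_0$. Write $k(y)=g'(y)/(2y)=d(y)(1-q(y))$, where
\[
q(y)=\tfrac12y\bigl(w(y)-w(y-L)\bigr).
\]
Let $\chi=\E\log|\eps_0^2k(y_0)|$ be the mean logarithmic derivative of the random map. We have $\eps_0^2d(y_0)=g(y_0)/H_0$ and $\E\log H_0=\E\log(a_0+g(y_0))$. Hence
\begin{equation}\label{chi}
\chi=\int\psi\,d\mu-\E\log\Bigl(1+\frac{a_0}{g(y_0)}\Bigr),\qquad \psi(h)=\E\log\bigl|1-q(\eps_0\sqrt h)\bigr| .
\end{equation}
The estimates below show that both terms are finite. We prove that $\chi>0$, and then that this excludes causality. In Steps 1 and 2 the constants do not depend on $M$ or $a_0$.

\paragraph{Step 1: bounds on $\psi$.} For $L\ge20$, direct computation gives
\begin{gather*}
q\le0\text{ on }(-\infty,0],\qquad 0\le q(y)\le y/2\text{ on }[0,1],\qquad q'\ge1/5\text{ on }[0,10],\\
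q(y)-1\ge y/10\text{ on }[10,L],\\
(\log q)'(y)=1/y+1-w(y)-w(y-L)\le-1/4\text{ on }[L,\infty).
\end{gather*}
Changing variables on $[0,10]$ and on $[L,\infty)$, we get
\[
\int_\R\log^-|1-q(y)|\,dy\le5\int_\R\log^-|1-x|\,dx+4\int_0^\infty\log^-|1-x|\,\frac{dx}x<\infty .
\]
Also $\log^-|1-q(y)|\le|y|$ for $y\le1$. Put $\omega(h)=\min(h^{1/2},h^{-1/2})$. The density of $\eps_0\sqrt h$ is at most $h^{-1/2}$ everywhere, and at most $ch^{1/2}$ on $[1,\infty)$. It follows that
\[
\E\log^-\bigl|1-q(\eps_0\sqrt h)\bigr|\le c\,\omega(h).
\]
We now bound the positive part for large $M$. If $M<h\le M^4$, the event $1/2\le\eps_0\le1$ gives $|1-q|\ge\sqrt M/20$. If $h>M^4=L^2$, the event $L/2\le\eps_0\sqrt h\le L$ has probability at least $\varphi(1)L\omega(h)/2$, and on it $|1-q|\ge e$. So there are constants $c_4,c_5>0$ such that, for large $M$,
\begin{equation}\label{psi}
\psi-\omega\ge-c_4\omega\text{ on }(0,M],\quad \psi-\omega\ge c_5\log M\text{ on }(M,M^4],\quad \psi-\omega\ge0\text{ on }(M^4,\infty).
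\end{equation}

\paragraph{Step 2: $\int\psi\,d\mu\ge\int\omega\,d\mu$.} Let $p_0=\PP(-2\le\eps_0\le-\sqrt2)$ and $\mu_n=\mu((M^{1-2n},M^4])$. For $y\le0$ we have $M^2/2\le d(y)\le M^2$. So from $H_0=h\le M$, the next value lies in $[M^2h,M^4]$ with probability at least $p_0$. By stationarity, $p_0(\mu_n-\mu_0)\le\mu_{n-1}$ for $n\ge1$. Hence $\mu_n\le(2/p_0)^n\mu_0$. For $M\ge4/p_0$,
\[
\int_{(0,M]}\omega\,d\mu\le\mu_1+\sum_{n\ge2}M^{2-n}\mu_n\le c\mu_0 .
\]
By (\ref{psi}), $\int(\psi-\omega)\,d\mu\ge(c_5\log M-c)\mu_0\ge0$ for large $M$ and all $a_0\in(0,1]$.

\paragraph{Step 3: $\chi>0$.} Considering $y\le1$ and $y>1$ separately gives $g(y)\ge\min(M^2y^2/4,a_2)$. Let $\Gamma=\E g(y_0)^{-1/4}$. Then
\[
\Gamma\le(2/M)^{1/2}\,\E|\eps_0|^{-1/2}\,\E H_0^{-1/4}+a_2^{-1/4}<\infty,\qquad \E H_0^{-1/4}=\E H_1^{-1/4}\le\Gamma .
\]
So $\Gamma\le2a_2^{-1/4}$ for large $M$. Fix such an $M$. By (\ref{upper}), a positive moment of $H_0$ is also bounded uniformly in $a_0\in(0,1]$. The laws $\mu$ are therefore tight in $(0,\infty)$, and $\inf_{a_0}\int\omega\,d\mu>0$. The last expectation in (\ref{chi}) is at most $4a_0^{1/4}\Gamma$. By Step 2, $\chi>0$ for small $a_0$. Fix such an $a_0$.

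\paragraph{Step 4: the solution is not causal.} Suppose that it is. Let $H_0,H_0'$ be independent with law $\mu$, and drive both by the same independent innovations $(\eps_t)_{t\ge0}$. Causality forces the two copies to synchronize (see \cite{dt}). Indeed, by martingale convergence,
\[
\E(\arctan H_n-\arctan H_n')^2=2\,\E\,\mathrm{Var}(\arctan H_0\mid\eps_{-1},\dots,\eps_{-n})\to0 ,
\]
where the right side refers to the stationary solution. Put
\[
\hat y_n=\eps_n\sqrt{H_n\vee H_n'},\qquad \tau_n=\sqrt{(H_n\wedge H_n')/(H_n\vee H_n')} .
\]
Then $(\eps_n,\hat y_n,\tau_n)$ converges in law to $(\eps_0,y_0,1)$.

Let $\Lambda_n=\log|H_n-H_n'|$. As $g$ is analytic and not constant, $\mu$ has no atoms, so $\Lambda_0$ is finite. We have
\[
\Lambda_{n+1}-\Lambda_n=\log\bigl|\eps_n^2F(\hat y_n,\tau_n)\bigr|,
\]
where
\[
F(y,\tau)=\frac{g(y)-g(\tau y)}{y^2(1-\tau^2)}=\frac2{1+\tau}\int_0^1\sigma k(\sigma y)\,dv,\qquad \sigma=\tau+v(1-\tau).
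\]
The function $F$ is real analytic near $\R\times[0,1]$, with $F(y,1)=k(y)$ and $F(0,\tau)=\bar a>0$. The function $k$ is bounded and $\sigma\ge v$. So $F$ tends to $a_1$ as $y\to-\infty$ and to $a_2>0$ as $y\to\infty$, uniformly in $\tau$. Thus $\log|F|$ is bounded outside some rectangle $[-Y,Y]\times[0,1]$.

By the Weierstrass preparation theorem, near each point of the rectangle $F$ is a nonvanishing analytic function times a monic polynomial in $y$ with bounded roots. By compactness,
\[
\sup_{0\le\tau\le1}\int_{-Y}^Y\log^2|F(y,\tau)|\,dy<\infty .
\]
Given $(H_n,H_n')$, the density of $\hat y_n$ is at most $a_0^{-1/2}$. So the increments $\Lambda_{n+1}-\Lambda_n$ are bounded in $L^2$. They converge in law to $\log|\eps_0^2k(y_0)|$, and hence their means converge to $\chi$.

Therefore $(\Lambda_n-\Lambda_0)/n$ is bounded in $L^2$ and its mean tends to $\chi>0$. But $\Lambda_n\le\log(H_n+H_n')$, and the right side is tight. So the positive part of $(\Lambda_n-\Lambda_0)/n$ tends to zero in probability, and hence in $L^1$. This is a contradiction. \qed

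\begin{thebibliography}{99}\small
\bibitem{ac} A. Abramson and I. Cohen, On the stationarity of Markov-switching GARCH processes, \emph{Econometric Theory} 23 (2007), 485--500.
\bibitem{ara} N. Alemohammad, S. Rezakhah and S. H. Alizadeh, Markov switching asymmetric GARCH model: stability and forecasting, arXiv:1603.01795.
\bibitem{bp1} P. Bougerol and N. Picard, Stationarity of GARCH processes and of some nonnegative time series, \emph{J. Econometrics} 52 (1992), 115--127.
\bibitem{bp2} P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, \emph{Ann. Probab.} 20 (1992), 1714--1730.
\bibitem{bb} S. Brofferio and D. Buraczewski, On unbounded invariant measures of stochastic dynamical systems, arXiv:1304.7145.
\bibitem{bpp} S. Brofferio, M. Peign\'e and T. D. C. Pham, On the affine recursion on $\R_+^d$, arXiv:2003.09380.
\bibitem{cline} D. B. H. Cline, Stability of nonlinear stochastic recursions with application to nonlinear AR-GARCH models, \emph{Adv. Appl. Probab.} 39 (2007), 462--491.
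\bibitem{cp} D. B. H. Cline and H. H. Pu, Stability and the Lyapounov exponent of threshold AR-ARCH models, \emph{Ann. Appl. Probab.} 14 (2004), 1920--1949.
\bibitem{dn} P. Doukhan and M. H. Neumann, Absolute regularity of semi-contractive GARCH-type processes, \emph{J. Appl. Probab.} 56 (2019), 91--115.
\bibitem{dnt} P. Doukhan, M. H. Neumann and L. Truquet, Stationarity and ergodic properties for some observation-driven models in random environments, arXiv:2007.07623.
\bibitem{dt} P. Doukhan and L. Truquet, Functional dependence and synchronous coupling in ergodic autoregressions, arXiv:2607.08567.
\bibitem{fv} J. F. Frederiksen and F. Vilandt, Two-slope A-GARCH: quasi maximum likelihood estimation and empirical evidence, arXiv:2610.40047.
\bibitem{gr} G. Gonz\'alez-Rivera, Smooth-transition GARCH models, \emph{Stud. Nonlinear Dyn. Econom.} 3 (1998), 61--78.
\bibitem{haas} M. Haas, S. Mittnik and M. S. Paolella, A new approach to Markov-switching GARCH models, \emph{J. Financial Econometrics} 2 (2004), 493--530.
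\bibitem{hms} M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory Related Fields} 149 (2011), 223--259.
\bibitem{kingman} J. F. C. Kingman, Subadditive ergodic theory, \emph{Ann. Probab.} 1 (1973), 883--909.
\bibitem{liu1} J.-C. Liu, Stationarity of a Markov-switching GARCH model, \emph{J. Financial Econometrics} 4 (2006), 573--593.
\bibitem{liu2} J.-C. Liu, Stationarity for a Markov-switching Box--Cox transformed threshold GARCH process, \emph{Statist. Probab. Lett.} 77 (2007), 1428--1438.
\bibitem{lubrano} M. Lubrano, Smooth transition GARCH models: a Bayesian perspective, \emph{Recherches \'Economiques de Louvain} 67 (2001), 257--287.
\bibitem{mv} M. C. Medeiros and A. Veiga, Modeling multiple regimes in financial volatility with a flexible coefficient GARCH(1,1) model, \emph{Econometric Theory} 25 (2009), 117--161.
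\bibitem{ms} M. Meitz and P. Saikkonen, Stability of nonlinear AR-GARCH models, \emph{J. Time Series Anal.} 29 (2008), 453--475.
\bibitem{nelson} D. B. Nelson, Stationarity and persistence in the GARCH(1,1) model, \emph{Econometric Theory} 6 (1990), 318--334.
\bibitem{sm} D. Straumann and T. Mikosch, Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach, \emph{Ann. Statist.} 34 (2006), 2449--2495.
\end{thebibliography}

\end{document}
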